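# Optimal Chained Information-Theoretic Generalization Bounds from Supersamples

Claude

*Autonomous unpublished manuscript*

## Abstract

In the supersample setting, Wang & Mao (2023a) derive two generalization bounds from the difference between a testing loss and a training loss: a chained mutual information bound and a Wasserstein bound. We ask how small the first becomes when its chain is optimized. For every algorithm and data distribution, it equals the second up to a factor of $\sqrt{2\ln2}<1.18$. The optimizing chain depends on the distribution, so we also determine the best rate for a chain fixed in advance. This rate is $\Theta(\beta^{5/8})$ under hypothesis stability $\beta$ and $\Theta(\beta\ln(e/\beta))$ under uniform stability $\beta$. One explicit chain, Brownian motion with resets, attains both. Chaining the loss pair instead of the loss difference lowers the optimal exponent from $5/8$ to $3/5$, and no deterministic fixed chain gives a vanishing worst-case bound.

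## 1. Introduction

Following Russo & Zou (2016) and Xu & Raginsky (2017), many generalization bounds have been expressed through the mutual information (MI) between the input and the output of a learning algorithm. In the conditional mutual information (CMI) framework of Steinke & Zakynthinou (2020), the input is reduced to one membership bit for each pair of instances. The output can be reduced as well, to the pair of losses (Hellström & Durisi, 2022) or to their difference (Wang & Mao, 2023a). Even this single number may reveal the bit when the algorithm generalizes well. In stochastic convex optimization, accuracy forces such leakage from the weights (Attias et al., 2024) and from the loss differences (Yueksel, 2026).

Two standard remedies take into account the scale at which information leaks. One is chaining (Asadi et al., 2018; Hafez-Kolahi et al., 2020; Zhou et al., 2022; Clerico et al., 2022), and the other is the Wasserstein distance (Rodríguez-Gálvez et al., 2021). Wang & Mao (2023a, Theorems 3.4 and 3.5) apply both to the loss difference. They do not compare the resulting bounds, and they leave the chain as a free choice. To our knowledge, the best value of this chained bound has not been determined, either for a given algorithm or over a class of algorithms.

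We settle both versions of the question. Specifically, **1)** we prove an exact chaining formula for the Wasserstein distance on the line, which shows that the two bounds agree within a factor of $\sqrt{2\ln2}$ (Theorem 3.1). **2)** Within the same factor, the optimized scalar chain is therefore at least as tight as the hypothesis stability bound, the Rademacher bound and chained CMI bounds on the weights (Corollary 3.1). **3)** We give one chain that needs no knowledge of the problem and bound its cost under $L^p$ stability for every $p\in[1,\infty]$ (Theorem 4.1). **4)** We prove matching lower bounds for all fixed chains (Theorem 4.2). These show that the rate changes form at $p=2$, and that passing from the loss pair to the loss difference improves the exponent for $p<2$. **5)** We show that a fixed chain must be randomized (Theorem 4.3).

All proofs are given in the Appendix.

## 2. Preliminaries

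### 2.1. Probability and Information Theory Notation

Information is measured in nats. We write $|\cdot|$ for the Euclidean norm, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $\mathbb W_p$ for the Wasserstein distance of order $p$. For a signed measure $\nu$, the total mass of $|\nu|$ is $\|\nu\|$, and the image of $\nu$ under a Markov kernel $K$ is $\nu K$. DPI stands for the data-processing inequality.

### 2.2. Generalization Error

An algorithm maps a sample $S=(Z_1,\dots,Z_n)\sim\mu^n$ and an independent seed to a hypothesis $W\in\mathcal W$. Given a loss $\ell$ and fresh instances $Z_i'\sim\mu$, its expected generalization error is
$$\mathrm{Err}=\frac1n\sum_{i=1}^n\mathbb E[\ell(W,Z_i')-\ell(W,Z_i)].$$
Let $W^{(i)}$ be the output with the same seed when $Z_i'$ replaces $Z_i$. The *$L^p$ stability* is
$$\beta_p=\max_i\|\ell(W^{(i)},Z_i)-\ell(W,Z_i)\|_p .$$
Thus $\beta_1$ is a replace-one form of hypothesis stability, and $\beta_\infty$ is at most the uniform stability constant (Bousquet & Elisseeff, 2002).

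### 2.3. Supersample Setting

The supersample $\widetilde Z$ consists of $n$ pairs $(\widetilde Z_i^+,\widetilde Z_i^-)$ of independent draws from $\mu$. Independent fair bits $U=(U_1,\dots,U_n)$ select the training set: it contains $\widetilde Z_i^+$ if $U_i=0$ and $\widetilde Z_i^-$ otherwise. Put
$$L_i^\pm=\ell(W,\widetilde Z_i^\pm),\quad L_i=(L_i^+,L_i^-),\quad \Delta L_i=L_i^--L_i^+,\quad\sigma_i=(-1)^{U_i}.$$
Then $\mathrm{Err}=\frac1n\sum_i\mathbb E[\sigma_i\Delta L_i]$. We assume that the losses are square-integrable.

Fix $i$, and let $T$ be a square-integrable random vector with law $P_u$ given $U_i=u$. Define
$$\mathsf W_p(T)=\tfrac12\mathbb W_p(P_0,P_1),\qquad \chi(T)=\big\|\mathbb E[\sigma_i\mid T]\big\|_2 .$$
Here $\chi^2(T)$ is the $\chi^2$-information between $T$ and $U_i$. By Lemma A.1, the Wasserstein bound of Wang & Mao is $\frac1n\sum_i\mathsf W_1(\Delta L_i)$.

**Definition 2.1 (Chain).** A *chain* for $T$ is a sequence $(T_k)_{k\ge0}$ of square-integrable random vectors such that $T_0$ is constant, $\|T_k-T\|_2\to0$, and $U_i-T-T_k-T_{k-1}$ is a Markov chain for every $k\ge1$. Its *cost* is
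$$\mathsf C=\sum_{k\ge1}\|T_k-T_{k-1}\|_2\sqrt{2I(T_k;U_i)} .\tag{1}$$

We call the pair $(T_k,T_{k-1})$ a *link*. The chained bound of Wang & Mao is the average of (1) over $i$, with $T=\Delta L_i$.

**Remark 2.1.** The stochastic chains of Zhou et al. (2022) need only satisfy the Markov condition, $\mathbb E[\sigma_iT_0]=0$ and $\mathbb E[\sigma_iT_k]\to\mathbb E[\sigma_iT]$. Optimizing over that class is circular. If $\chi(T)>0$, one may take $T_k=T$ for $k\ge1$ and
$$T_0=T-\mathbb E[\sigma_iT]\,\mathbb E[\sigma_i\mid T]/\chi^2(T).$$
This subtracts the quantity to be bounded and costs at most $\sqrt{2\ln2}\,|\mathbb E[\sigma_iT]|$. We therefore start from a constant and converge to $T$, as Asadi et al. (2018) do. Allowing any $T_0$ independent of $U_i$ changes nothing, since a further link to a constant is then free. Our chains are stochastic chains, so our upper bounds hold under either definition.

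## 3. Generalization Bounds via Adapted Chains

In this section the chain may depend on the joint law of $(T,U_i)$.

### 3.1. Equivalence of the Chained MI and Wasserstein Bounds

**Theorem 3.1.** *For every real square-integrable $T$,*
$$\inf_{\text{chains}}\ \sum_{k\ge1}\|T_k-T_{k-1}\|_2\,\chi(T_k)=\mathsf W_1(T).\tag{2}$$
*Consequently,*
$$\mathsf W_1(T)\le\inf_{\text{chains}}\mathsf C\le\sqrt{2\ln2}\ \mathsf W_1(T).\tag{3}$$
*Both statements remain true if we allow only the following chains: for some $m$, $T_k=T$ for $k>m$, $T_m$ takes finitely many values, and $T_{k-1}$ is a nondecreasing function of $T_k$ for $k\le m$.*

The lower bound is the usual chaining argument. For the upper bound, we view the values of $T_m$ as particles on the line. The particle at $x$ moves with speed $|\mathbb E[\sigma_i\mid T_m=x]|$, in the direction that decreases $\mathsf W_1$, and particles merge when they collide. This is the sticky particle system of pressureless gas dynamics (Brenier & Grenier, 1998) with a particular initial velocity. With these speeds, the Cauchy–Schwarz inequality behind every link becomes an equality. Each link in (2) then costs exactly the amount by which it decreases $\mathsf W_1$, so no factor depending on the number of scales appears.

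Theorem 3.1 also applies to $T=L_i^+$. The optimized chained single-loss bound (Wang & Mao, 2023a, Theorem C.1) is thus within the same factor of the average Wasserstein distance between the training and testing loss distributions.

### 3.2. Comparison with Stability, Rademacher and Weight-Based Bounds

Let $\mathsf C^*$ be the average over $i$ of $\inf\mathsf C$ for $T=\Delta L_i$. Let $\mathfrak R_n=\mathbb E\sup_w\frac1n\sum_i\sigma_i\ell(w,\widetilde Z_i^+)$ be the Rademacher complexity. Write $\Delta\ell_i(w)=\ell(w,\widetilde Z_i^-)-\ell(w,\widetilde Z_i^+)$ and
$$\varrho^2(w,w')=\frac1{n^2}\sum_i\big(\Delta\ell_i(w)-\Delta\ell_i(w')\big)^2 .$$

**Corollary 3.1.** *We have $|\mathrm{Err}|\le\mathsf C^*\le\sqrt{2\ln2}\,B$, where $B$ is any of the following:*

*(a) $\beta_1$;*

*(b) $2\mathfrak R_n$;*

*(c) the chained CMI bound*
$$\mathbb E_{\widetilde Z}\sum_{k\ge1}\sqrt{2\,\mathbb E[\varrho^2(W_k,W_{k-1})\mid\widetilde Z]\ I^{\widetilde Z}(W_k;U)} .$$
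*In (c), $I^{\widetilde Z}$ is the MI under the conditional law given $\widetilde Z$. Under that law, $(W_k)$ is any sequence in $\mathcal W$ such that $W_0$ is constant, $U-W-W_k-W_{k-1}$ is Markov, and $\mathbb E\varrho(W_k,W)\to0$.*

For example, suitably tuned gradient descent on convex Lipschitz problems over a bounded domain has uniform stability $O(n^{-1/2})$ (Bassily et al., 2020). Hence $\mathsf C^*=O(n^{-1/2})$ for it in every dimension, although the unchained bounds need not vanish (Haghifam et al., 2023).

## 4. Generalization Bounds via Fixed Chains

The chain in Theorem 3.1 is built from the law of $(\Delta L_i,U_i)$, which is usually unknown. We now ask what can be achieved without it.

Throughout this section $\ell\in[0,1]$. We treat the loss difference ($T=\Delta L_i$, $d=1$) and the loss pair ($T=L_i$, $d=2$) together. In both cases $T\in[-1,1]^d$, and Lemma A.2 shows that $|\mathrm{Err}|$ is at most $\sqrt d$ times the average cost.

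**Definition 4.1 (Fixed Chain).** A *fixed chain* is a Markov kernel from $[-1,1]^d$ to sequences in $\mathbb R^d$ that produces a chain for every law of $(T,U_i)$. The same kernel is used for all $i$. It is *deterministic* if every $T_k$ is a function of $T$.

For $\beta\in(0,1]$, define the rate
$$\omega_{d,p}(\beta)=\begin{cases}\beta^{\frac{p(d+4)}{2(p+d+2)}},&1\le p<2,\\[2pt] \beta\ln(e/\beta),&2\le p\le\infty.\end{cases}$$

### 4.1. Reset Chain MI Bound

**Definition 4.2 (Reset Chain).** Let $(Y_t)$ start at $T$ and evolve as reflected Brownian motion in $[-1,1]^d$. At the times of an independent rate-one Poisson process, it jumps to an independent uniform point of the cube. The *reset chain* is $T_0=0$ and $T_k=Y_{4^{-k}}$ for $k\ge1$.

**Theorem 4.1.** *If $\mathsf W_p(T)\le\beta\le1$, and in particular if $\beta_p\le\beta\le 1$, the reset chain has cost*
$$\mathsf C\le C_p\,\omega_{d,p}(\beta),$$
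*where $C_p$ depends only on $p$.*

The chain depends on neither $p$ nor $\beta$. For the loss difference, it satisfies
$$\mathsf W_1(\Delta L_i)\le\mathsf C\le C_1\mathsf W_1(\Delta L_i)^{5/8}$$
for every algorithm.

Resets help for the following reason. At noise scale $\delta$ a reset has probability about $\delta^2$, so resets change the length of a link only by a constant factor. They also place density of order $\delta^2$ everywhere, which hides rare loss values that would reveal $U_i$. Without resets, the exponent for $p=1$ cannot exceed $1/2$ (Remark C.1).

### 4.2. Lower Bounds for Fixed Chains

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. For every $d\in\{1,2\}$, $p\in[1,\infty]$, $\beta\in(0,1]$, $n\ge1$ and every fixed chain, there are a learning problem and an algorithm with $\beta_p\le\beta$ for which*
$$\mathsf C\ge c\,\omega_{d,p}(\beta)\quad\text{at every index } i.$$

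The chain here may be tuned to $p$, $\beta$ and $n$, so such tuning improves on the reset chain only by a factor depending on $p$. Randomization, on the other hand, is necessary.

**Theorem 4.3.** *For every $\beta>0$, $n\ge1$ and every deterministic fixed chain, there are a learning problem and an algorithm with $\beta_\infty\le\beta$ for which $\mathsf C\ge1/544$ at every index $i$.*

This covers the hierarchical partition bound of Wang & Mao (2023a, Corollary B.1) whenever the partitions are chosen in advance. The table collects the optimal worst-case orders.

| Chain | $\beta_1\le\beta$ | $\beta_p\le\beta$, $p\ge2$ |
|---|---|---|
| Adapted, loss difference | $\beta$ | $\beta$ |
| Fixed, loss difference | $\beta^{5/8}$ | $\beta\ln(e/\beta)$ |
| Fixed, loss pair | $\beta^{3/5}$ | $\beta\ln(e/\beta)$ |
| Fixed and deterministic | $1$ | $1$ |

Wang & Mao motivate the loss difference by the DPI and by its smaller range of values. The two middle rows show that its advantage over the loss pair can be polynomial, even when each is given its best fixed chain.

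## 5. Limitations and Other Related Literature

**Limitations.** Identity (2) is exact, but we do not determine the best constant in (3). The lower bounds of Section 4 concern Definition 2.1 and the cost (1). They do not cover the finer bound of Zhou et al. (2022, Eq. (14)), which keeps the divergence inside the expectation. The problems used in those lower bounds are artificial and nonconvex, and narrower classes may admit better fixed chains. All our results concern the expected generalization error.

**Other Related Work.** Clerico et al. (2022) chain Wasserstein distances between data distributions, and Chu & Raginsky (2023) chain along Wasserstein geodesics. Both give upper bounds on the generalization error and do not evaluate the optimum over chains. Two-sided chaining results such as that of Liu (2026) concern an optimum over couplings, whereas Theorem 3.1 concerns one given joint law. Van Vu & Saito (2023) express a discrete Wasserstein distance as a minimal product of two costs. Their dynamics carry one law to the other, while ours apply common maps to both laws.

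The failures of MI bounds in convex optimization have also been addressed by inserting a stability parameter (Wang & Mao, 2023b) and by lossy compression with a distortion term (Sefidgaran et al., 2025). Corollary 3.1 recovers the stability rate from the chained MI bound itself. Dong et al. (2025) obtain exactly tight bounds by a different route, through the binary Jensen–Shannon divergence.

Diffusion with resetting was studied by Evans & Majumdar (2011) as a search strategy. The averaging over locations and scales in our logarithmic lower bound is in the spirit of lower bounds for random hierarchical partitions (Bartal, 1996).

## 6. Concluding Remarks

With its chain optimized, the chained loss-difference bound measures the Wasserstein distance between the two conditional laws of the loss difference. With its chain fixed in advance, it loses a logarithm under mean-square stability and a power under hypothesis stability. The reset chain attains the optimal rate in each case. It would be interesting to know how many training runs are needed to learn a chain that closes this gap.

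## Appendix A. Some Useful Lemmas

When $i$ is fixed, we write $\sigma=\sigma_i$ and $\nu=(P_0-P_1)/2$, so that $\mathbb E[\sigma g(T)]=\int g\,d\nu$. The lemmas in this appendix are standard. Part (i) of the first is in Topsøe (2000).

**Lemma A.1.**

*(i) $\chi^2(T)\le2I(T;U_i)\le(2\ln2)\chi^2(T)$.*

*(ii) $|\mathbb E[\sigma g(T)]|\le\chi(T)\|g(T)\|_2$ for every $g$, and $\|\nu\|\le\chi(T)$.*

*(iii) If $U_i-T-T'$ is Markov, then $\chi(T')\le\chi(T)$.*

*(iv) With the supremum over 1-Lipschitz functions,*
$$\mathsf W_1(T)=\sup_\phi\mathbb E[\sigma\phi(T)]=\mathbb E_{U_i}\mathbb W_1(P_{T|U_i},P_T).$$
*For real $T$, this equals $\int|F(x)|\,dx$, where $F(x)=\mathbb E[\sigma\mathbf 1\{T\le x\}]$.*

*Proof.* Let $\eta=\mathbb E[\sigma\mid T]\in[-1,1]$. Then
$$2I(T;U_i)=\mathbb E\big[(1+\eta)\ln(1+\eta)+(1-\eta)\ln(1-\eta)\big]=\sum_{j\ge1}\frac{\mathbb E\eta^{2j}}{j(2j-1)} .$$
The first coefficient is $1$ and the coefficients sum to $2\ln2$, which gives (i). Part (ii) is Cauchy–Schwarz together with $\|\nu\|=\mathbb E|\eta|$. Part (iii) is Jensen's inequality. Part (iv) follows from Kantorovich–Rubinstein duality, the identity $P_u-P_T=\pm\nu$, and the formula for $\mathbb W_1$ in terms of distribution functions. ∎

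**Lemma A.2.** *In any dimension, every chain satisfies*
$$\mathsf W_1(T)\le\sum_{k\ge1}\|T_k-T_{k-1}\|_2\,\chi(T_k)\le\mathsf C .$$

*Proof.* Let $\phi$ be 1-Lipschitz. We have $\mathbb E[\sigma\phi(T_0)]=0$ and $\mathbb E[\sigma\phi(T_k)]\to\mathbb E[\sigma\phi(T)]$. The Markov property gives $\mathbb E[\sigma\mid T_k,T_{k-1}]=\mathbb E[\sigma\mid T_k]$. Hence
$$\mathbb E[\sigma\phi(T)]=\sum_{k\ge1}\mathbb E\Big[\mathbb E[\sigma\mid T_k]\big(\phi(T_k)-\phi(T_{k-1})\big)\Big].$$
Apply Cauchy–Schwarz to each term, and then Lemma A.1(i) and (iv). ∎

**Lemma A.3.** *$\mathsf W_p(\Delta L_i)\le\beta_p$ and $\mathsf W_p(L_i)\le\beta_p$.*

*Proof.* The vectors $(\ell(W,Z_i),\ell(W,Z_i'))$ and $(\ell(W^{(i)},Z_i),\ell(W^{(i)},Z_i'))$ couple the two conditional laws of $L_i$. Their first coordinates differ by at most $\beta_p$ in $L^p$. Exchanging $Z_i$ and $Z_i'$ shows the same for their second coordinates. The triangle inequality gives both claims. ∎

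## Appendix B. Omitted Proofs in Section 3

### B.1. Proof of Theorem 3.1

Lemma A.2 gives "$\ge$" in (2), and (3) follows from (2) by Lemma A.1(i). It remains to construct the chains.

For a variable $X$ with finitely many values $x_1<\dots<x_N$, write
$$m_j=\mathbb P(X=x_j)>0,\qquad F_j=\mathbb E[\sigma\mathbf 1\{X\le x_j\}],\qquad F_0=F_N=0 .$$
Call $X$ *balanced* if $F_{j-1}F_j\ge0$ for all $j$.

**Step 1: one collision.** Let $X$ be balanced with $\chi(X)>0$. We construct a nondecreasing function $X'$ of $X$ that is balanced, has fewer values, and satisfies
$$\|X'-X\|_2\,\chi(X)=\mathsf W_1(X)-\mathsf W_1(X').\tag{4}$$

Set $v_j=(|F_j|-|F_{j-1}|)/m_j$. Since $X$ is balanced,
$$|v_j|=|F_j-F_{j-1}|/m_j=|\mathbb E[\sigma\mid X=x_j]|,$$
so $\sum_jm_jv_j^2=\chi^2(X)$. Let $X(t)$ equal $x_j(t)=x_j+tv_j$ on the event $X=x_j$. As long as the points $x_j(t)$ remain weakly ordered, Lemma A.1(iv) and summation by parts give
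$$\mathsf W_1(X(t))=\sum_{j<N}|F_j|\big(x_{j+1}(t)-x_j(t)\big)=-\sum_jm_jv_jx_j(t)=\mathsf W_1(X)-t\chi^2(X).$$
The left side is nonnegative, so there is a first time $\tau\in(0,\infty)$ at which two points meet. Put $X'=X(\tau)$. Then $\|X'-X\|_2=\tau\chi(X)$, which proves (4).

To see that $X'$ is balanced, note that $F_j=0$ implies $v_j\le0\le v_{j+1}$. The gap between $x_j$ and $x_{j+1}$ then does not close. Hence, if $x_a,\dots,x_b$ merge, the numbers $F_a,\dots,F_{b-1}$ are nonzero. They have a common sign because $X$ is balanced. Each of $F_{a-1}$ and $F_b$ has that sign or is zero, so $F_{a-1}F_b\ge0$, as required.

**Step 2: iteration.** Repeat Step 1 until $\chi=0$, which happens after at most $N-1$ steps. Then map the result to a constant, at zero cost. Listing the variables in reverse order gives $T_0,\dots,T_m=X$. Telescoping (4) yields
$$\sum_{k=1}^m\|T_k-T_{k-1}\|_2\,\chi(T_k)=\mathsf W_1(X).$$

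**Step 3: approximation.** Given $\epsilon>0$, choose a finitely valued function $Q$ of $T$ with $\|Q-T\|_2\le\epsilon$. Suppose that a value $x_j$ of $Q$ has $F_{j-1}F_j<0$. Using an independent coin, move it slightly to the left with probability $\alpha=F_{j-1}/(F_{j-1}-F_j)\in(0,1)$. The move should be smaller than $\epsilon$ and than every gap between values of $Q$. The new intermediate partial sum is $F_{j-1}+\alpha(F_j-F_{j-1})=0$, and the other partial sums are unchanged.

Doing this at every such $j$ gives a balanced $X$ with $\|X-T\|_2\le2\epsilon$, and $U_i-T-X$ is Markov. Apply Step 2 to $X$ and set $T_k=T$ for $k>m$. Link $m+1$ contributes at most $2\epsilon$, and $\mathsf W_1(X)\le\mathsf W_1(T)+2\epsilon$ by Lemma A.1(iv). The sum in (2) is therefore at most $\mathsf W_1(T)+4\epsilon$. ∎

### B.2. Proof of Corollary 3.1

Let $\overline{\mathsf W}=\frac1n\sum_i\mathsf W_1(\Delta L_i)$. Taking $\phi(x)=\pm x$ in Lemma A.1(iv) gives $|\mathrm{Err}|\le\overline{\mathsf W}$. By Theorem 3.1, it suffices to prove $\overline{\mathsf W}\le B$. Case (a) is Lemma A.3.

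For 1-Lipschitz $\phi_1,\dots,\phi_n$, put $X_w=\frac1n\sum_i\sigma_i\phi_i(\Delta\ell_i(w))$. Then $\overline{\mathsf W}$ is the supremum of $\mathbb EX_W$ over these functions.

For (b), the contraction lemma (Shalev-Shwartz & Ben-David, 2014, Lemma 26.9) states that
$$\mathbb E\sup_{a\in A}\sum_i\sigma_i\phi_i(a_i)\le\mathbb E\sup_{a\in A}\sum_i\sigma_ia_i\qquad\text{for }A\subseteq\mathbb R^n .$$
Applying it conditionally on $\widetilde Z$ gives $\mathbb EX_W\le\mathbb E\sup_w\frac1n\sum_i\sigma_i\Delta\ell_i(w)\le2\mathfrak R_n$.

For (c), we condition on $\widetilde Z$ and follow Zhou et al. (2022). Hoeffding's lemma gives $\mathbb Ee^{t(X_w-X_{w'})}\le e^{t^2\varrho^2(w,w')/2}$. The Donsker–Varadhan inequality and the Markov property then give
$$\mathbb E[X_{W_k}-X_{W_{k-1}}\mid W_k,W_{k-1}]\le\varrho(W_k,W_{k-1})\sqrt{2\,\mathrm{D_{KL}}(P_{U|W_k}\|P_U)} .$$
Take expectations, apply Cauchy–Schwarz, and sum over $k$. The left sides sum to $\mathbb EX_W$, because $\mathbb EX_{W_0}=0$ and $|X_{W_k}-X_W|\le\sqrt n\,\varrho(W_k,W)$. Finally, average over $\widetilde Z$. ∎

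## Appendix C. Omitted Proofs and Additional Results in Section 4

### C.1. Proof of Theorem 4.1

The statement about $\beta_p$ follows from Lemma A.3. Since $\mathsf W_2\le\mathsf W_p$ for $p\ge2$, we may assume $p\le2$. Below, $C$ denotes absolute constants, $\delta=2^{-k}$ and $t=\delta^2$.

**Step 1: link lengths.** Reflected Brownian motion is the image of Brownian motion under the 1-Lipschitz map that folds $\mathbb R^d$ onto the cube. A reset occurs during a time interval of length $u$ with probability at most $u$. Hence $\mathbb E|Y_{s+u}-Y_s|^2\le du+4du$. Together with the Markov property of $(Y_t)$, this shows that $(T_k)$ is a chain and that $\|T_k-T_{k-1}\|_2\le C\delta$ for all $k\geq1$.

**Step 2: kernel estimates.** The density of $Y_t$ started at $x$ is
$$g_x=e^{-t}h_x+(1-e^{-t})2^{-d},$$
where $h_x$ is the reflected heat kernel at time $t$. In particular, $g_x\ge\delta^2/C$.

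In one dimension, with $\varphi$ the $\mathcal N(0,t)$ density,
$$h_x(y)=\sum_{j\in\mathbb Z}\big[\varphi(y+4j-x)+\varphi(2-y+4j-x)\big].$$
Thus $h_x$ has integral $1$ and supremum at most $C/\delta$. Likewise, $|\partial_xh_x|$ has integral at most $C/\delta$ and supremum at most $C/\delta^2$. Their $L^2(dy)$ norms are therefore at most $C\delta^{-1/2}$ and $C\delta^{-3/2}$. In dimension $d$ the heat kernel is a product, so
$$\|g_x-g_{x'}\|_{L^2(dy)}\le C|x-x'|\,\delta^{-1-d/2}.\tag{5}$$

For nonnegative $f,f'$, let
$$J(f,f')=\int\frac{(f-f')^2}{2(f+f')} .$$
This functional is convex and positively homogeneous. It equals $\chi^2$ when $f,f'$ are the two conditional densities. A fair bit observed through $\mathcal N(x,tI)$ or $\mathcal N(x',tI)$ has MI at most $|x-x'|^2/(8t)$. Folding and resetting are post-processing, so the DPI and Lemma A.1(i) give
$$J(g_x,g_{x'})\le\min\{1,\ |x-x'|^2/(4\delta^2)\}.\tag{6}$$

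**Step 3: information in one link.** Let $(X,X')$ couple $P_0$ and $P_1$ so that $G=|X-X'|/2$ satisfies $\|G\|_p\le\beta$. The conditional densities of $T_k$ are $f=\mathbb Eg_X$ and $f'=\mathbb Eg_{X'}$, and
$$\chi(T_k)=\Big\|\frac{f-f'}{\sqrt{2(f+f')}}\Big\|_{L^2(dy)} .$$
Fix $\tau\in(0,\infty]$ and split the numerator according to whether $G\le\tau$. For the first part, lower-bound $f+f'$ by $\mathbb E[g_X+g_{X'};\,G\le\tau]$, and use the convexity and homogeneity of $J$ with (6). For the second part, use $f+f'\ge\delta^2/C$ and (5). This gives
$$\chi(T_k)\le\Big(\mathbb E\big[\min\{1,G^2/\delta^2\};\,G\le\tau\big]\Big)^{1/2}+C\delta^{-2-d/2}\,\mathbb E[G;\,G>\tau].\tag{7}$$

With $\tau=\infty$ and $\min\{1,u^2\}\le u^p$, we get $\chi(T_k)\le(\beta/\delta)^{p/2}$. For finite $\tau$, the right side of (7) is at most
$$\delta^{-1}\beta^{p/2}\tau^{1-p/2}+C\delta^{-2-d/2}\beta^p\tau^{1-p}.$$
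Choose $\tau=\beta\delta^{-(d+2)/p}$ and put $\gamma=(d+2)(1/p-1/2)$. Both terms are then at most $C\beta\delta^{-1-\gamma}$. By Step 1 and Lemma A.1(i), the $k$th term of (1) is at most
$$C\min\big\{\delta,\ \beta^{p/2}\delta^{1-p/2},\ \beta\delta^{-\gamma}\big\}.$$

**Step 4: summation.** For $p=2$, this is $C\min\{\delta,\beta\}$, whose sum over $k$ is at most $C\beta\ln(e/\beta)$. For $p<2$, the last two entries coincide at $\delta_*=\beta^{p/(p+d+2)}$, where they equal $\delta_*^{(d+4)/2}=\omega_{d,p}(\beta)$. Their minimum decays geometrically in $k$ on both sides of $\delta_*$, so the sum is at most $C_p\,\omega_{d,p}(\beta)$. ∎

### C.2. A Family of Stable Algorithms

Let $Z=(X,B)$, where $X$ is uniform on $[0,1]$ and $B$ is an independent fair bit. The seed is a random nonnegative triple $(A_0,A_1,D)$ with $A_0\le1$ and $A_1+D\le1$. The algorithm outputs the seed and the set $\{X_1,\dots,X_n\}$. The loss is
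$$\ell(W,(x,b))=A_b+bD\,\mathbf 1\big\{x\notin\{X_1,\dots,X_n\}\big\}.$$
Replacing one training instance changes any loss by at most $D$, so $\beta_p\le\|D\|_p$. Also $\mathrm{Err}=\mathbb ED/2$, which gives the lower bounds in the first row of the table.

Given the seed and $U_i=0$, the pair $L_i$ is uniform on the list
$$(A_0,A_0),\quad(A_1,A_1+D),\quad(A_0,A_1+D),\quad(A_1,A_0).$$
Given $U_i=1$, the coordinates are swapped. Let $\langle u,v\rangle$ denote the value of $T$ when $L_i=(u,v)$. This is $v-u$ if $d=1$ and $(u,v)$ if $d=2$. Let $M(u,v)$ be the unit mass at $\langle u,v\rangle$ minus the unit mass at $\langle v,u\rangle$. For all $n$ and $i$,
$$\nu=\tfrac18\,\mathbb E\big[M(A_1,A_1+D)+M(A_0,A_1+D)-M(A_0,A_1)\big].\tag{8}$$
Seeds with $D=0$ contribute nothing to $\nu$.

Now take any fixed chain, and let $K_k$ be its kernel from $T$ to $T_k$. For a law $\lambda$ of $T$, write
$$\rho_k(\lambda)=\|T_k-T\|_2,\qquad e_k(\lambda)=\|T_k-T_{k-1}\|_2 .$$
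Then $\rho_k(\lambda)\to0$, and the triangle inequality gives
$$e_k(\lambda)\ge|\rho_k(\lambda)-\rho_{k-1}(\lambda)|,\qquad\sum_{l>k}e_l(\lambda)\ge\rho_k(\lambda).\tag{9}$$
Since the kernel is fixed,
$$P_T\ge\alpha\lambda\quad\Longrightarrow\quad e_k(P_T)\ge\sqrt\alpha\,e_k(\lambda).\tag{10}$$

**Remark C.1.** Let $d=1$ and $A_0=A_1=0$, and let $D\sim\mathrm{Bern}(\beta)$ with $\beta\le1/4$. Then $T=\sigma$ with probability $\beta/2$, and $T=0$ otherwise. Remove the resets from Definition 4.2, and take the least $k$ with $\mathbb P(|\mathcal N(0,4^{-k})|\ge1/2)\le\beta$. The event $E=\{T_k>1/2\}$ has probability at most $2\beta$, while $\mathbb E[\sigma\mathbf 1_E]\ge\beta/8$. Link $k$ has length of order $2^{-k}\asymp1/\sqrt{\ln(1/\beta)}$. By Lemma A.1, the cost is $\Omega\big(\sqrt{\beta/\ln(1/\beta)}\big)$.

### C.3. Proof of Theorem 4.2 for $p<2$

The idea is to place most of the mass in a region that the chain moves early, and a rare informative value in a region that it has not yet blurred.

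Let $N\ge16$, $r=1/(7N)$ and $q=r^{d+2}$. Define the grids
$$\Lambda_a=\{2a/7+jr:0\le j\le N\},\qquad a=0,1,2.$$
If $d=1$, replace $\Lambda_0$ by $\{0\}$. For $a\in\{1,2\}$, let $\lambda_a$ be the law of $T$ when $D=0$ and $(A_0,A_1)$ is uniform on $\Lambda_0\times\Lambda_a$.

**Step 1: choice of level.** Given such a seed, $T$ takes two values at distance at least $1/7$ with probability $1/4$ each. Since $T_0$ is constant, $\rho_0(\lambda_a)\ge1/20$. Hence there is a last index $k^*$ with
$$\max\{\rho_{k^*}(\lambda_1),\rho_{k^*}(\lambda_2)\}>r/40.$$
Let $a$ attain this maximum, and put $b=3-a$ and $K=K_{k^*+1}$. Both $\rho_{k^*+1}(\lambda_a)$ and $\rho_{k^*+1}(\lambda_b)$ are at most $r/40$.

**Step 2: choice of location.** Let $\Theta=\Lambda_0\times(\Lambda_b\setminus\{\max\Lambda_b\})$. Then $|\Theta|\ge N^d$ and $|\Theta|\ge(N+1)^d/2$. For $\theta=(u,v)\in\Theta$, let $E_\theta$ be the open ball of radius $r/2$ about $\langle u,v+r\rangle$. These balls are disjoint, and they lie at distance at least $1/7-r/2\ge1/8$ from the support of $\lambda_a$.

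Put $\pi(x)=K(x,\{y:|y-x|\ge r/2\})$, and define
$$\xi(\theta)=\pi(\langle u,v+r\rangle)+\pi(\langle v+r,u\rangle)+\pi(\langle u,v\rangle)+K(\langle v+r,v\rangle,E_\theta),$$
$$\zeta(\theta)=\lambda_aK(E_\theta).$$

We bound the averages of $\xi$ and $\zeta$ over $\Theta$. Chebyshev's inequality gives $\int\pi\,d\lambda_b\le1/400$. In each of the first three terms of $\xi$, the argument runs through distinct points of $\lambda_b$-mass at least $1/(4(N+1)^d)\ge1/(8|\Theta|)$. Each of these terms therefore has average at most $1/50$. In the fourth term, each starting point $\langle v+r,v\rangle$ is shared by at least $N$ values of $\theta$, whose balls are disjoint. Its average is at most $1/N$. Thus $\xi$ has average at most $3/50+1/16<1/8$.

Chebyshev's inequality also gives $\sum_\theta\zeta(\theta)\le64(r/40)^2=r^2/25$. So $\zeta$ has average at most $r^2/(25N^d)=7^dq/25\le2q$.

By Markov's inequality, some $\theta=(u,v)$ has both $\xi(\theta)\le1/2$ and $\zeta(\theta)\le8q$.

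**Step 3: the algorithm.** With probability $q$, use the seed $(u,v,r)$. Otherwise draw the seed as for $\lambda_a$. The points $\langle v+r,u\rangle$ and $\langle u,v\rangle$ are at distance at least $r$ from the center of $E_\theta$. Hence (8) gives
$$\nu K(E_\theta)\ge\frac q8\big(1-\xi(\theta)\big)\ge\frac q{16},$$
while $P_TK(E_\theta)\le q+\zeta(\theta)\le9q$. By Lemma A.1(ii) and (iii), $\chi(T_k)\ge\sqrt q/48$ for all $k>k^*$.

Since $P_T\ge(1-q)\lambda_a$, (9) and (10) give $\sum_{k>k^*}e_k(P_T)\ge r/80$. Therefore
$$\mathsf C\ge\frac{r^{(d+4)/2}}{3840},\qquad\beta_p\le q^{1/p}r=r^{(p+d+2)/p}.$$
Take the least $N\ge16$ with $r\le\delta_*=\beta^{p/(p+d+2)}$. Then $\beta_p\le\beta$ and $r\ge\delta_*/112$, which proves the claim. ∎

### C.4. Proof of Theorem 4.2 for $p\ge2$

Take the least $N\ge50$ with $r=1/(2N)\le\beta$, so that $\beta/100\le r\le\min\{\beta,1/100\}$. Put $x_j=jr$. Let $\lambda$ be uniform on the $4N$ points $\langle0,x_j\rangle$ and $\langle x_j,0\rangle$, $1\le j\le2N$. Abbreviate $\rho_k=\rho_k(\lambda)$ and $e_k=e_k(\lambda)$. The variance of $\lambda$ is at least $1/6$, so $\rho_0>1/34$.

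**Step 1: the algorithms.** For each $0\le j<2N$ we define two algorithms. With probability $1/2$, both use the seed $(0,x_l,0)$ with $l$ uniform on $\{1,\dots,2N\}$. Otherwise, the first uses $(0,x_j,r)$ and the second uses $(x_j,x_j,r)$. All of them have $\beta_\infty\le\beta$ and $P_T\ge\lambda/4$. By (8), their signed measures $\nu_j$ and $\nu_j'$ satisfy
$$16\nu_j-8\nu_j'=M(0,x_{j+1})-M(0,x_j).\tag{11}$$

Let $\Phi$ be the largest cost among these algorithms. By (10) and Lemma A.1, $\sum_ke_k\|\nu K_k\|\le2\Phi$ for each of them. Define
$$a_k=\frac1{2N}\sum_{j=0}^{2N-1}\big\|\big(M(0,x_{j+1})-M(0,x_j)\big)K_k\big\| .$$
Then (11) gives
$$\sum_{k\ge1}e_ka_k\le48\,\Phi.\tag{12}$$

**Step 2: an accurate level separates neighboring points.** We claim that
$$s\in[r,1/34]\ \text{ and }\ \rho_k\le s\quad\Longrightarrow\quad a_k\ge\frac r{68s}.\tag{13}$$

Let $h=\lceil16s/r\rceil$. Then $16s\le hr\le17s$ and $h\le N$. Put $\pi(x)=K_k(x,\{y:|y-x|\ge8s\})$. By Chebyshev's inequality, the sum of $\pi$ over the support of $\lambda$ is at most $4N/64=N/16$.

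For $1\le j\le N$, evaluate the signed measure $(M(0,x_{j+h})-M(0,x_j))K_k$ on the open ball of radius $8s$ about $\langle0,x_{j+h}\rangle$. The points $\langle x_{j+h},0\rangle$ and $\langle0,x_j\rangle$ are at distance at least $16s$ from this center, so
$$\big\|\big(M(0,x_{j+h})-M(0,x_j)\big)K_k\big\|\ge1-\pi(\langle0,x_{j+h}\rangle)-\pi(\langle x_{j+h},0\rangle)-\pi(\langle0,x_j\rangle).$$
Sum over $j$. The right sides total at least $N-3N/16\ge N/2$. By telescoping and the triangle inequality, the left sides total at most $2Nha_k$. Thus $a_k\ge1/(4h)\ge r/(68s)$, which proves (13).

**Step 3: integration over scales.** For $s\in[r,1/34]$, let $k(s)\ge1$ be the first index with $\rho_{k(s)}\le s$. The set $\{s:k(s)=k\}$ lies in $[\rho_k,\rho_{k-1})$, so by (9) its length is at most $e_k$. Combining (12) and (13),
$$48\,\Phi\ge\int_r^{1/34}a_{k(s)}\,ds\ge\frac r{68}\ln\frac1{34r} .$$
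By the choice of $r$, the right side is at least an absolute constant times $\beta\ln(e/\beta)$. ∎

### C.5. Proof of Theorem 4.3

We may assume $\beta\le1$, and we use the algorithms and notation of Section C.4. Let $k^*$ be the last index with $\rho_{k^*}>1/34$. Taking $s=1/34$ in (13) gives $a_{k^*+1}>0$. By (11), one of the algorithms has $\nu K_{k^*+1}\ne0$.

The chain is deterministic, so $16\,\nu K_{k^*+1}$ is a nonzero integer combination of point masses. Its coefficients sum to zero, so $\|\nu K_{k^*+1}\|\ge1/8$. Lemma A.1 then gives $\sqrt{2I(T_k;U_i)}\ge1/8$ for all $k>k^*$. By (9) and (10), the links beyond $k^*$ have total length at least $1/68$. Hence $\mathsf C\ge1/544$. ∎
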